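# THE RISK IS A TANGENT LINE: A SHORT PROOF THAT THE STABILITY CEILING IS A RIDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A larger learning rate can lower the test error of a network that still fits its noisy labels. The main theorem of *Double Descent in Learning Rate in the Feature Learning Regime* explains this by a ridge penalty whose lower bound grows with the rate. We give a simpler proof of that theorem. Up to fixed constants, the risk at ridge $\lambda$ is the height, above the optimal ridge, of the tangent at $\lambda$ to one concave function. Concavity gives the monotonicity statements on every design. It also reduces all the closed forms to a single scalar limit. We prove this limit directly, so the universality assumption and the eigenlearning formula of the original argument are not needed.

## 1 INTRODUCTION

An interpolant that is stable under gradient descent (GD) at rate $\eta$ has a tangent kernel with $\lambda_{\max}(K/n)\le 2/\eta$. Theorem 4.1 of Anonymous (2026), which we call *the source*, turns this ceiling into a statement about generalization. Under explicit assumptions, the network is a ridge regression on degree-2 features, and its ridge is at least linear in $\eta$. Its risk falls until the ridge reaches an optimum $\lambda^\star$.

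The source first projects out the unpenalized features. It then restores their error through a weight matrix and differentiates a four-term risk formula. Its closed forms come from a separate argument, which assumes Gaussian universality and quotes a general risk formula. We keep all features in one matrix and read every quantity from it. This paper makes two **contributions**:

- **One identity at finite size:** The risk, the noise share and the noise energy are given by two traces of one concave matrix function and their slopes (App. A.1).
- **One scalar limit for the closed forms:** Slopes of concave functions converge when their values do. One leave-one-out computation therefore gives every closed form, for the actual Hermite design (App. A.2).

### 1.1 RELATED WORK

The theorem and its model are due to the source. That a kernel's high-degree part acts as a ridge was known for fixed kernels (Liang & Rakhlin, 2020). Misiakiewicz (2022), Hu & Lu (2022) and Pandit et al. (2024) prove risk asymptotics at $n\asymp d^2$. Their proofs are much longer, in part because they control the kernel tail that the source idealizes.

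The optimal ridge for isotropic signals is classical (Dicker, 2016; Dobriban & Wager, 2018). Two results for fully penalized regression are closest to our identity. The limiting isotropic risk of Dobriban & Wager is a tangent-line expression in other notation. Cheng & Montanari (2022, Lemma 6.1) write bias and variance as derivatives of a resolvent trace. Tangents to a concave Bayes risk are a standard picture in decision theory (Savage, 1971), and one joint system for penalized and unpenalized coefficients is standard for mixed models (Robinson, 1991).

Our leave-one-out step is the usual resolvent argument (Bai & Zhou, 2008; Yaskov, 2015), run on the real axis without a martingale step. Bounding quadratic forms by a Poincaré inequality is also known (see Cheng & Mikulincer, 2026, §3.1), as is the convergence of slopes (Rockafellar, 1970, §25). What we add is the combination of these tools into a short, complete proof.

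## 2 SETUP AND ASSUMPTIONS

### 2.1 SETUP

Let $x\sim\mathcal N(0,I_d)$. The tangent features are $j(x)=\nabla_\theta f_\theta(x)$, and $K$ is their Gram matrix on the $n$ training inputs. The mass $m_k$ is the mean squared norm of the degree-$k$ Hermite part of $j$. In particular $m_0=\|\mathbb E j\|^2$. With $W_1$ the first-layer weights, the source defines $S_1$, $\epsilon$ and $\delta$ by

$$S_1=\|\mathbb E\nabla_{W_1}f_\theta\|_F^2,\qquad 1+\epsilon=\frac{m_2}{(d+1)S_1},\qquad 1+\delta=\frac{m_0}{\lambda_{\max}(K/n)}. \tag{1}$$

Let $\phi_1(x)=(1,x)$. Let $\phi_2(x)$ list the $m=d(d+1)/2$ functions $(x_i^2-1)/\sqrt2$ and $x_ix_j$, $i<j$. The coordinates of $\phi=(\phi_1,\phi_2)$ are orthonormal. The design matrix is $\Phi=[\Phi_1,\Phi_2]$, and $P=\operatorname{diag}(0,I_m)$ selects the degree-2 coordinates. As in the source, $\Phi_1$ has full column rank, $n_1=n-d-1>0$ and $\psi=m/n_1$.

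### 2.2 ASSUMPTIONS

The hypotheses are those of the source's Appendix B.7.

- **(S)** $\theta_\eta$ is an interpolating GD limit with $\lambda_{\max}(K/n)\le2/\eta$.
- **(A1)** $f_{\theta_\eta}(x)=k(x)^\top K^{-1}y$, where $k(x)$ holds the kernel values between $x$ and the training inputs.
- **(A2)** $K=\Phi\Lambda\Phi^\top+\beta I$ and $k(x)=\Phi\Lambda\phi(x)$. Here $\Lambda=\operatorname{diag}(A_1I_{d+1},AI_m)$, $A=m_2/m>0$ and $\beta=q\,m_{\ge3}>0$. The predictor is taken in the limit $A_1/A\to\infty$.
- **(A3)** $m_{\ge3}\ge T_0>0$.
- **(M)** The target is $\phi^\top c^\star+f_{\ge3}$, where $f_{\ge3}$ is orthogonal to $\phi$ and has energy $B_{\ge3}$. The labels are $y=\Phi c^\star+\xi$. The vector $\xi$ models the label noise $\sigma z$, $z\sim\mathcal N(0,I_n)$, together with $f_{\ge3}$. It is centred, independent of $Pc^\star$, and has covariance $\sigma_{\rm eff}^2I$ with $\sigma_{\rm eff}^2=\sigma^2+B_{\ge3}$. The second moment of $Pc^\star$ is $(r^2/m)P$, with $r>0$. Risks are averaged over $Pc^\star$ and $\xi$ at a fixed design and kernel.

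The *ridge fit* of $y$ is the minimizer $\hat c$ of $\|y-\Phi c\|^2+n_1\lambda\|Pc\|^2$. Let $\hat c_z$ be the ridge fit of $z$. The population risk, the share of the noise stored by the degree-2 head, and the energy of that noise at test inputs are

$$\mathcal R_n=B_{\ge3}+\mathbb E\|\hat c-c^\star\|^2,\qquad \pi_2=\tfrac1n\,\mathbb E\langle z,\Phi P\hat c_z\rangle,\qquad \mathcal E_2=\sigma^2\,\mathbb E\|P\hat c_z\|^2 .$$

Values at $\lambda=0$ are limits from the right.

**Question 1:** Why does a larger rate lower the risk? (section 3).

**Question 2:** What does the proof no longer need? (section 4).

## 3 WHY DOES A LARGER RATE LOWER THE RISK?

**One function.** Put

$$H(\lambda)=\lambda\,(\Phi^\top\Phi+n_1\lambda P)^{-1},\qquad h=\operatorname{tr}H,\qquad h_2=\operatorname{tr}PH,\qquad \lambda^\star=\psi\sigma_{\rm eff}^2/r^2 .$$

❶ **The rate bounds the ridge from below.** The ridge is proportional to $m_{\ge3}/m_2$, and stability bounds $m_2$ through (1).

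❷ **The risk is a tangent line.** One differentiation of $H$ shows that

$$\mathcal R_n(\lambda)=B_{\ge3}+\frac{r^2}{\psi}\Big[h(\lambda)+(\lambda^\star-\lambda)h'(\lambda)\Big],\qquad \pi_2=\frac{m-n_1h_2}{n},\qquad \mathcal E_2=\sigma^2h_2' . \tag{2}$$

❸ **Both traces are concave.** The bracket in (2) is the height above $\lambda^\star$ of the tangent to $h$ at $\lambda$. It drops as the point of contact moves towards $\lambda^\star$.

❹ **One limit gives every closed form.** The traces $h$ and $h_2$ have the same limit, and concavity carries it over to their slopes.

For the asymptotic statements, the training inputs are independent $\mathcal N(0,I_d)$ vectors, $d\to\infty$, $\psi$ has a limit in $(0,\infty)$, and $r,\sigma_{\rm eff}$ stay bounded. We write $U\simeq V$ if $U-V\to0$ in probability, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

**Theorem 3.1** (Theorem 4.1 of the source)**.** *Assume (S), (A1)–(A3) and (M), and let*

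$$\nu=\frac{1+\psi+\lambda-\sqrt{(1+\psi+\lambda)^2-4\psi}}{2\psi}.$$

*(a) Ridge. The network is $f_{\theta_\eta}=\phi^\top\hat c$, where $\hat c$ is the ridge fit with*

$$\lambda=\frac{q\,m_{\ge3}\,m}{n_1m_2}\ \ge\ \lambda_{\rm floor}(\eta):=\frac{q\,T_0\,d\,\eta}{4n_1(1+\epsilon)(1+\delta)} .$$

*(b) Noise. Degrees $\le1$ store the share $(d+1)/n$ of the noise. Both $\pi_2$ and $\mathcal E_2$ decrease in $\lambda$, and so do their closed forms*

$$\pi_2\simeq\frac{m\nu}{n},\qquad \mathcal E_2\simeq\frac{\sigma^2\psi\nu^2}{1-\psi\nu^2}.$$

*Of the noise left by degrees $\le1$, the head stores the share $n\pi_2/n_1\simeq\psi\nu$.*

*(c) Risk. $\mathcal R_n$ is strictly decreasing on $[0,\lambda^\star]$, and*

$$\mathcal R_n(\lambda)\simeq\mathcal R_{\rm ridge}(\lambda):=\frac n{n_1}\,\frac{r^2(1-\nu)^2+\sigma_{\rm eff}^2}{1-\psi\nu^2}-\sigma^2 .$$

*If the plateau (small-rate) interpolant obeys the same assumptions with ridge $\lambda_{\rm nat}$, and $\lambda_{\rm nat}<\lambda_{\rm floor}(\eta)\le\lambda\le\lambda^\star$, then*

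$$\mathcal R(\theta_\eta)\le\mathcal R_n(\lambda_{\rm floor}(\eta))<\mathcal R_{\rm plateau}.$$

Every statement without $\simeq$ is exact on each fixed design.

## 4 WHAT DOES THE PROOF NO LONGER NEED?

| Step | Source (Apps. B.6–B.7) | This paper |
|---|---|---|
| Ridge form | Minimum-norm problem, elimination of the tail, projection off degrees $\le1$ | One matrix identity |
| Floor | Cites Lemma B.8, proved by a Hermite expansion | A subvector is no longer than its vector |
| Risk | Two coupled error vectors, a cross term and a weight matrix | One error vector |
| Monotonicity | Separate matrix derivatives for risk and noise | Concavity of $\lambda/(s+\lambda(1-s))$ |
| Closed forms | Assumed universality, the Marchenko–Pastur law and the formula of Simon et al. (2023) | One proved scalar limit, substituted in (2) |

The source's paragraph on closed forms takes less space than App. A.2, because it assumes or quotes the limits that we prove. Our only outside inputs are two textbook inequalities, stated in App. A.2. The finite-size part uses neither.

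## 5 DISCUSSION AND LIMITATIONS

The exact and asymptotic halves of the theorem both follow from the concavity of $H$. The unpenalized features need no separate treatment at finite size, since they only add linear terms to $H$.

**Limitations.** Like the source, we assume (A1)–(A3) and (M), and do not derive them from training. The floor is linear in $\eta$ only while $\epsilon$ and $\delta$ stay bounded, which the source checks by measurement. The closed forms are limits at positive ridge, the case that (A2) produces. Since $n/n_1\to1$, these limits do not detect the prefactor of $\mathcal R_{\rm ridge}$. The final remark of App. A.2 derives it in the source's Gaussian model.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A THEORY AND PROOFS

Section A.1 proves the exact statements of Theorem 3.1, and Section A.2 proves the closed forms. Throughout,

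$$\mu=n_1\lambda,\qquad C=(\Phi^\top\Phi+\mu P)^{-1},\qquad L=C\Phi^\top .$$

The inverse exists for $\lambda>0$ because $\Phi_1$ has full column rank. We have $H=\lambda C$, and the normal equations give $\hat c=Ly$. Primes denote derivatives in $\lambda$.

### A.1 PROOF OF THEOREM 3.1 ON A FIXED DESIGN

**Ridge and floor.** By (A2), $(\Phi^\top\Phi+\beta\Lambda^{-1})\Lambda\Phi^\top=\Phi^\top K$. So (A1) reads

$$f_{\theta_\eta}=\phi^\top(\Phi^\top\Phi+\beta\Lambda^{-1})^{-1}\Phi^\top y .$$

As $A_1/A\to\infty$, $\beta\Lambda^{-1}\to(\beta/A)P$. This is the ridge fit with $n_1\lambda=\beta/A=q\,m_{\ge3}\,m/m_2$.

Next, $\mathbb E\nabla_{W_1}f_\theta$ is a subvector of $\mathbb Ej$, so $S_1\le m_0$. Then (1) and (S) give $m_2\le(1+\epsilon)(d+1)(1+\delta)\,2/\eta$. With (A3) and $m/(d+1)=d/2$, this proves (a).

**The identities (2).** The definition of $C$ gives $L\Phi=I-\mu CP$ and $C'=-n_1CPC$. Hence

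$$H'=C-\mu CPC=LL^\top,\qquad n_1(H-\lambda H')=\mu^2CPC .$$

The error is $\hat c-c^\star=L\xi-\mu CPc^\star$. By (M), its second moment is

$$\sigma_{\rm eff}^2LL^\top+\frac{r^2}{m}\mu^2CPC=\frac{r^2}{\psi}\big[H+(\lambda^\star-\lambda)H'\big].$$

Taking the trace gives the risk in (2). Likewise

$$\mathcal E_2=\sigma^2\operatorname{tr}(PLL^\top)=\sigma^2h_2',\qquad n\pi_2=\operatorname{tr}(PL\Phi)=m-n_1h_2 .$$

Degrees $\le1$ store the share $\frac1n\operatorname{tr}((I-P)L\Phi)=(d+1)/n$.

**Concavity.** Take a basis $(v_i)$ that is orthonormal for the positive definite form $\Phi^\top\Phi+n_1P$ and diagonalizes the form $\Phi^\top\Phi$. Put $s_i=\|\Phi v_i\|^2$. Then $n_1\|Pv_i\|^2=1-s_i$, so $s_i\in[0,1]$, and

$$H(\lambda)=\sum_i\frac{\lambda}{s_i+\lambda(1-s_i)}\,v_iv_i^\top .$$

Each fraction extends smoothly to $\lambda=0$, and is nondecreasing and concave. If $0<s_i<1$, its first derivative is positive, its second is negative, and $Pv_i\ne0$.

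Such an index exists. Exactly $\operatorname{rank}\Phi$ of the $s_i$ are positive and exactly $d+1$ equal one, so we need $\operatorname{rank}\Phi>d+1$. Choose $d+1$ affinely independent inputs, with barycentric coordinates $b_0,\dots,b_d$. They are the only common zeros of the quadratics $b_l(1-b_l)$. The inputs are distinct because the Gram matrix $K$ is invertible, so any further input gives a further independent row of $\Phi$.

We conclude that $h_2'>0$, $h_2''<0$ and $h''<0$.

**Conclusion.** By (2), $\pi_2$ and $\mathcal E_2$ decrease, and

$$\mathcal R_n'(\lambda)=\frac{r^2}{\psi}(\lambda^\star-\lambda)\,h''(\lambda)<0\qquad(0\le\lambda<\lambda^\star).$$

By (a), $\mathcal R(\theta_\eta)=\mathcal R_n(\lambda)$ and $\mathcal R_{\rm plateau}=\mathcal R_n(\lambda_{\rm nat})$. The comparison in (c) follows. ∎

### A.2 PROOF OF THE CLOSED FORMS

We use two published inequalities.

- *Gaussian Poincaré inequality* (Boucheron et al., 2013, Theorem 3.20). If $F$ is $C^1$ and $x\sim\mathcal N(0,I_d)$, then $\operatorname{Var}F(x)\le\mathbb E\|\nabla F(x)\|^2$.
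- *Tall matrices* (Vershynin, 2012, Theorem 5.39). Let an $n\times k$ matrix have independent sub-Gaussian rows with second moment $I_k$. With probability at least $1-2e^{-c_1w^2}$, its singular values lie within $c_2\sqrt k+w$ of $\sqrt n$. Here $w\ge0$ is arbitrary, and $c_1,c_2>0$ depend only on the largest sub-Gaussian norm of a row.

The rows $(1,x)$ of $\Phi_1$ have sub-Gaussian norm $O(1)$, and $n\asymp d^2$. Taking $w=\sqrt d$ shows that $\Gamma=\Phi_1^\top\Phi_1$ satisfies $\|\Gamma/n-I\|\to0$ in probability.

We also need a rank bound. If $0\preceq U\preceq V$ and $\operatorname{rank}(V-U)\le k$, then

$$0\le\operatorname{tr}(U+\mu I)^{-1}-\operatorname{tr}(V+\mu I)^{-1}\le k/\mu . \tag{3}$$

Indeed, the difference of the inverses has rank at most $k$ and lies between $0$ and $I/\mu$.

Finally, $\nu$ is the smaller root of

$$(1-\nu)(1-\psi\nu)=\lambda\nu . \tag{4}$$

Comparing the two sides at $0$ and at $\min(1,1/\psi)$ shows that $\nu$ lies strictly between these points.

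**Lemma A.1** (One scalar limit)**.** *Let $\bar h=\psi(1-\nu)$. For each $\lambda>0$, both $h-\bar h$ and $h_2-\bar h$ tend to zero in probability.*

*Proof.* We have $\mu\asymp n\asymp d^2$. Since $2\|\phi_2\|^2=\|xx^\top-I\|_F^2\le\|x\|^4+d$,

$$M:=\mathbb E\,\|\phi_1\|^2\|\phi_2\|^2=O(d^3).$$

*Degree 2 alone.* Let $R=(\Phi_2^\top\Phi_2+\mu I)^{-1}$ and $t=\operatorname{tr}R$. Let $R_i$ be the same inverse with the row $u_i$ of $\Phi_2$ removed, and put $a_i=u_i^\top R_iu_i$. Given the other rows, $a_i$ has mean $\operatorname{tr}R_i$.

The vector $\phi_2(x)$ is $(xx^\top-I)/\sqrt2$ in orthonormal coordinates, so its Jacobian has norm at most $\sqrt2\|x\|$. The gradient of $\phi_2^\top R_i\phi_2$ thus has norm at most $2\sqrt2\|x\|\|\phi_2\|/\mu$. By the Poincaré inequality and (3),

$$\mathbb E|a_i-t|\le(\sqrt{8M}+1)/\mu\to0 .$$

The Sherman–Morrison formula gives

$$m-\mu t=\sum_{i=1}^nu_i^\top Ru_i=\sum_{i=1}^n\frac{a_i}{1+a_i}.$$

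The map $a\mapsto a/(1+a)$ is increasing and 1-Lipschitz on $[0,\infty)$. Dividing by $n_1$ therefore yields

$$\lambda t+\frac t{1+t}=\psi+o_{\mathbb P}(1).$$

By (4), the number $\bar h/\lambda=\psi\nu/(1-\psi\nu)$ solves this equation without the error term. The left side has slope at least $\lambda$ in $t$, so $\lambda t=\bar h+o_{\mathbb P}(1)$.

*Adding degrees $\le1$.* Put $G=\Gamma^{-1}\Phi_1^\top\Phi_2$. By block inversion, the diagonal blocks of $C$ are

$$C_{22}=(\Phi_2^\top\Phi_2-G^\top\Gamma G+\mu I)^{-1},\qquad C_{11}=\Gamma^{-1}+GC_{22}G^\top .$$

Here $0\preceq G^\top\Gamma G\preceq\Phi_2^\top\Phi_2$, and $G$ has rank at most $d+1$. So (3) gives $|h_2-\lambda t|\le(d+1)/n_1\to0$.

The matrix $\Phi_1^\top\Phi_2$ is a sum of $n$ independent centred copies of $\phi_1\phi_2^\top$, so $\mathbb E\|\Phi_1^\top\Phi_2\|_F^2=nM$. Hence

$$0\le\frac{h-h_2}{\lambda}=\operatorname{tr}C_{11}\le\operatorname{tr}\Gamma^{-1}+\frac{\|G\|_F^2}{\mu}=O_{\mathbb P}\Big(\frac dn+\frac M{n\mu}\Big)=O_{\mathbb P}(1/d).\qquad∎$$

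**From values to slopes.** For $g\in\{h,h_2\}$ and $0<w<\lambda$, concavity gives

$$\frac{g(\lambda+w)-g(\lambda)}w\le g'(\lambda)\le\frac{g(\lambda)-g(\lambda-w)}w .$$

The function $\bar h$ is smooth in $(\psi,\lambda)$. Applying Lemma A.1 and then letting $w\to0$ shows that $g'-\bar h'\to0$ in probability. Both $g$ and $g'$ are monotone with continuous limits, so convergence on finite grids gives uniform convergence on compact sets. Thus $g\simeq\bar h$ and $g'\simeq\bar h'$.

**Substitution.** Equation (4) says $\lambda=1/\nu-1-\psi+\psi\nu$. So $\nu'=-\nu^2/(1-\psi\nu^2)<0$, and

$$\bar h'=\frac{\psi\nu^2}{1-\psi\nu^2},\qquad \bar h-\lambda\bar h'=\frac{\psi(1-\nu)^2}{1-\psi\nu^2}.$$

Inserting $\bar h$ and $\bar h'$ in (2) gives the closed forms in (b). They increase in $\nu$, so they decrease in $\lambda$. For the risk, $B_{\ge3}=\sigma_{\rm eff}^2-\sigma^2$ gives

$$\mathcal R_n+\sigma^2=\sigma_{\rm eff}^2(1+h')+\frac{r^2}\psi(h-\lambda h')\simeq\frac{\sigma_{\rm eff}^2+r^2(1-\nu)^2}{1-\psi\nu^2}. \tag{5}$$

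Since $n/n_1\to1$, we obtain $\mathcal R_n\simeq\mathcal R_{\rm ridge}$. This completes the proof of Theorem 3.1. ∎

**Remark (the prefactor; not used above).** In the Gaussian model behind the source's closed forms, $\Phi_2$ is a standard Gaussian matrix independent of $\Phi_1$. Lemma A.1 holds there too, with $M=(d+1)m$ and the conditional variance of $a_i$ at most $2m/\mu^2$. Given $\Phi_1$, the matrices $G$ and $C_{22}$ are independent, and $\mathbb E\,G^\top G=\tau I$ with $\tau=\operatorname{tr}\Gamma^{-1}$. Averaging over $G$ turns $\lambda+h$ into $(1+\tau)(\lambda+h_2)$. The middle expression in (5) is linear in $\lambda+h$, so its average is exactly $1+\tau$ times the same expression in $h_2$. This is the source's prefactor, because $1+\tau=n/n_1+o_{\mathbb P}(1/d)$.
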